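# Asymptotically Exact Ternary Face Templates: A One-Sigma Rule under Dense Enrollment

Claude

*Autonomous unpublished manuscript*

## Abstract

Encrypted face identification becomes much cheaper when templates are ternary. IDFace keeps the signs of the $\alpha$ largest coordinates of an enrolled template and of the $\beta\le\alpha$ largest coordinates of a query. Its score is a biased estimate of the cosine similarity, and the bias persists as the dimension $d$ grows. We ask whether the bias can be cancelled before quantization, with the quantizers, the ternary length and the weights unchanged. We divide the score by $\beta$, allow any feature map followed by a Gaussian projection, and let $d\to\infty$ at fixed densities.

We prove a sharp rule: if $\alpha/d\ge0.69$, the bias can be cancelled at all angles if and only if $\beta/d$ is at most $0.3173\ldots$, the Gaussian mass beyond one standard deviation. It can also be cancelled at the densities of both accelerated face settings of IDFace. In these cases a polynomial-time map achieves root-mean-square error $O(d^{-1/2})$ on every fixed pair. Any recalibration of the uncorrected score leaves error $\Omega(1/\log d)$ at some angle. For arbitrary ternary maps, vanishing error requires a limiting ratio $\alpha/\beta>3/2$, and a ratio of $2.18$ suffices when $\beta\to\infty$ and $\beta\le0.317d$. The best ratio we can derive from earlier work is about $3.64$.

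## 1. Introduction

A face recognition system compares unit vectors by their inner product. When the enrolled vectors are homomorphically encrypted, this operation dominates the cost of identification. Kim et al. [1] reduce the cost in IDFace by a transformation $T_\alpha$, which replaces the $\alpha$ coordinates of largest magnitude by their signs and the others by zero. Matching then needs only additions.

The price is a distortion of the geometry. For the recommended weight $\alpha\approx2d/3$, the limiting score differs from the cosine similarity by up to $0.111$ [1]. IDFace also offers a faster mode, in which the query has a smaller weight $\beta<\alpha$. That mode is presented as a further sacrifice of precision, and the isometry analysis of [1] does not cover it.

We ask: **for which weights can the templates be modified in advance so that $T_\alpha$ and $T_\beta$ return the true cosine similarity?** It turns out that equal weights never allow this, while the faster mode does.

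### 1.1. Contribution

Let $q_*=\Pr[|Z|>1]=0.3173\ldots$ for a standard normal $Z$. Scores are divided by $\beta$ throughout, so they range over $[-1,1]$.

Our main result concerns feature maps followed by a Gaussian projection, at fixed densities $p=\alpha/d$ and $q=\beta/d$. For $p\ge0.69$, such a map can remove the limiting bias exactly when $q\le q_*$ (Proposition 2). For smaller $p$ we give a necessary condition and a sufficient one. Together they decide the densities of every parameter setting evaluated in [1].

The proof shows that the inverse of the limiting score curve has nonnegative Taylor coefficients. Its key step is a factorization of the curve's derivative, which turns the problem into an inequality for sums of squared sines.

We then build the correcting map, called $\mathsf{Lift}$. Wherever correction is possible, it reaches error $O(d^{-1/2})$ on every fixed pair of templates (Proposition 3). For $p>q$, correcting the score afterwards cannot beat order $1/\log d$ uniformly in the angle (Proposition 4). Finally, we place the smallest weight ratio that permits vanishing error, over all ternary maps, between $1.5$ and $2.18$ (Proposition 5).

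These results concern the preservation of inner products. We ran no experiments and do not claim better recognition accuracy.

### 1.2. Related Works

The map $T_\alpha$ also appears in template protection [2] and in similarity search [3]. Ferdowsi et al. [4] study sparse ternary codes, and Neyshabur et al. [5] show that different hash maps for database and query can help. Dirksen and Stollenwerk [6] reduce the bias of binary embeddings by dithering, at the cost of a scale factor that grows with the required precision. The sign estimators in [7, 8] are unbiased, but keep one side real-valued.

The closest work is that of Regev and Toner [9], who simulate quantum correlations with two bits of communication. Their protocol gives an exact ternary scheme with $\alpha/\beta=4$. A block of four database coordinates holds the receiver's possible outputs, and the query places the sender's output at the position of the message. Their $1.82$-bit variant mixes blocks of sizes two and four and gives a ratio of about $3.64$.

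We take from them, and from Krivine [10], the idea of precomposing with a feature map whose kernel inverts the score curve. Their sufficient condition is that all nonlinear Taylor coefficients of the curve be nonpositive. This fails for every pair $(T_\alpha,T_\beta)$, as Section 4.1 explains, so a different argument is needed. Our necessity criterion is a variant of Schoenberg's theorem [11]. Our feature map is a simple form of recursive polynomial sketching [12].

## 2. Preliminaries

**Notation.** We write $\mathcal Z^n_\alpha$ for the vectors in $\{0,\pm1\}^n$ with exactly $\alpha$ nonzero entries. The standard normal density is $\phi$, and $Q(t)=\Pr[|Z|>t]$. For a random variable $W$, put $\|W\|_{L^2}=(\mathbb EW^2)^{1/2}$. All maps are measurable.

### 2.1. Ternary Schemes

**Definition 1 (Exact scheme).** A *ternary scheme* with weights $\alpha\ge\beta\ge1$ is a pair of maps $f:\mathbb S^{d-1}\to\mathcal Z^n_\alpha$ and $g:\mathbb S^{d-1}\to\mathcal Z^n_\beta$, which may share public randomness. Its score is
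$$s(\mathbf x,\mathbf y)=\langle f(\mathbf x),g(\mathbf y)\rangle/\beta .$$
A sequence of schemes with $d\to\infty$ is *exact* if
$$\sup_{\theta\in(0,\pi)}\mathbb E\,|s(\mathbf x,\mathbf y)-\cos\theta|\to0 .$$
The expectation is over the public randomness and a uniformly random pair at angle $\theta$.

In the language of [1], an exact sequence is an $(o(1),o(1),\theta)$-isometry uniformly in $\theta$. For $\alpha=\beta$ the normalization is that of [1, Definition 2]. For $\beta<\alpha$ it is the rescaling used in [1, Appendix D.4].

### 2.2. The Score Curve

Fix $0<q\le p\le1$, and define thresholds $0\le a\le b$ by $Q(a)=p$ and $Q(b)=q$. Let $\tau_a(t)=\operatorname{sign}(t)\mathbf 1[|t|>a]$. For standard normals $X,Y$ with correlation $\rho$, the *score curve* is
$$h(\rho)=\mathbb E[\tau_a(X)\tau_b(Y)]/q .$$
It is odd and continuous, with $h(1)=1$.

By symmetry, $qh=2\Pr[X>a,Y>b]-2\Pr[X>a,-Y>b]$. Plackett's identity [13] says that $\partial_\rho\Pr[X>a,Y>b]$ is the joint density at $(a,b)$. Hence
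$$h'(\rho)=\frac{2}{\pi q\sqrt{1-\rho^2}}\exp\Big(-\frac{a^2+b^2}{2(1-\rho^2)}\Big)\cosh\frac{ab\rho}{1-\rho^2}.\tag{1}$$
So $h$ has an odd continuous inverse $\psi:[-1,1]\to[-1,1]$, which is real-analytic on $(-1,1)$. We write $\psi_k$ for its Taylor coefficients at $0$, and put $\Lambda=h'(0)=4\phi(a)\phi(b)/q$.

## 3. Exact Isometry from a Feature Map

**Definition 2 (Correctable densities).** The pair $(p,q)$ is *correctable* if there are maps $\Psi,\Psi':\mathbb S^{d-1}\to\mathbb S^{M-1}$, possibly random and with $M=M(d)$ arbitrary, such that the schemes
$$f(\mathbf x)=T_{\lceil pd\rceil}(G\Psi(\mathbf x)),\qquad g(\mathbf y)=T_{\lceil qd\rceil}(G\Psi'(\mathbf y))$$
form an exact sequence. Here $G$ is an independent $d\times M$ standard Gaussian matrix.

The matrix $G$ plays the role of a random rotation. Without it, a feature map could output any ternary vector directly. Section 5.3 treats that larger class.

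**Proposition 1.** *The pair $(p,q)$ is correctable if and only if $\psi_k\ge0$ for all $k$. In that case one may take $\Psi=\Psi'$.*

The proof is in Appendix C. The remaining task is to determine the signs of infinitely many coefficients of an inverse function.

## 4. Proposed Method: $\mathsf{Lift}$

### 4.1. The One-Sigma Rule

**Proposition 2 (Main result).** *Let $0<q\le p\le1$, with thresholds $a\le b$.*

1. *If $a\le\frac12$ and $b\ge\max\{1,\frac52a\}$, then all $\psi_k$ are nonnegative, and $(p,q)$ is correctable.*
2. *If $(p,q)$ is correctable, then $a\le1\le b$.*

*In particular, for $p\ge0.69$, the pair $(p,q)$ is correctable if and only if $q\le q_*$.*

The proof is in Appendix A. Under dense enrollment, the rule says that the query must keep only coordinates that exceed one standard deviation.

**Remarks.** The condition of [9, Lemma 3.1] would require $h'(\rho)=\Lambda-\sum_{j\ge1}c_j\rho^{2j}$ with all $c_j\ge0$. If $a=b$, this is impossible because $h'$ is unbounded. If $a<b$, then $h'(1^-)=0$, so the condition would give
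$$h'(\rho)=\sum_jc_j(1-\rho^{2j})\ge\Lambda(1-\rho^2).$$
But (1) vanishes faster than every power of $1-\rho$. Our proof therefore works with $\log(1/h')$.

### 4.2. Putting Them All Together

Assume that all $\psi_k$ are nonnegative. Appendix B shows that they sum to $1$. Choose an odd $K\ge3$ and an integer $D\ge8K$. Put $w_k=\psi_k$ for $k<K$, and $w_K=1-\sum_{k<K}\psi_k$.

Let $B_k,B_k'$ be independent standard Gaussian matrices with $D$ rows, and let $\odot$ denote the entrywise product.

> **Algorithm 1 ($\mathsf{Lift}$).** On input $\mathbf x\in\mathbb S^{d-1}$:
> 1. Set $\mathbf v_1=\mathbf x$.
> 2. For $1\le k<K$, set $\mathbf v_{k+1}=D^{-1/2}(B_k\mathbf v_k)\odot(B_k'\mathbf x)$.
> 3. Concatenate $\mathbf u=(\sqrt{w_1}\mathbf v_1,\dots,\sqrt{w_K}\mathbf v_K)$, and set $\Psi(\mathbf x)=\mathbf u/\|\mathbf u\|$.
> 4. Return $G\Psi(\mathbf x)$, where $G$ is an independent standard Gaussian matrix with $n$ rows.

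All matrices are public. Enrollment applies $T_\alpha$ to the output, and identification applies $T_\beta$. With $n=d$, the encoding, the ciphertext count and the homomorphic additions of IDFace are unchanged.

**Proposition 3.** *Suppose all $\psi_k$ are nonnegative, and let $\alpha=\lceil pn\rceil$ and $\beta=\lceil qn\rceil$. For every fixed $\mathbf x,\mathbf y\in\mathbb S^{d-1}$, the resulting score satisfies*
$$\|s(\mathbf x,\mathbf y)-\langle\mathbf x,\mathbf y\rangle\|_{L^2}\le\frac6{q\sqrt n}+15\Lambda\sqrt{\frac KD}+\Lambda\frac{\ln K}K .$$

The proof is in Appendix B. Given the weights $w_k$, one template costs $O(KD(D+d)+n(d+KD))$ arithmetic operations. For $n=d$ and fixed $(p,q)$, two choices are natural:

- $K\asymp\sqrt d\log d$ and $D=dK$ give error $O(d^{-1/2})$ in polynomial time.
- $K\asymp d^{1/4}$ and $D\asymp d^{3/4}$ give error $O(d^{-1/4}\log d)$ in time $O(d^2)$.

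The bound holds for each fixed pair, so it does not require face templates to be uniformly distributed.

## 5. Analyses on $\mathsf{Lift}$

### 5.1. Parameter Analysis

Table 1 applies Proposition 2 to the densities used in [1] for faces, fingerprints and voices.

| $d$ | $(\alpha,\beta)$ | $a$ | $b$ | Correctable |
|---|---|---|---|---|
| 512 | $(341,127)$ | 0.432 | 1.155 | yes |
| 512 | $(341,63)$ | 0.432 | 1.542 | yes |
| 256 | $(170,127)$ | 0.434 | 0.681 | no |
| 256 | $(170,63)$ | 0.434 | 1.160 | yes |
| 192 | $(127,63)$ | 0.438 | 0.978 | no |
| 192 | $(127,31)$ | 0.438 | 1.400 | yes |
| all used | $\alpha=\beta$ | $a=b$ | $b\ne1$ | no |

*Table 1. Each verdict concerns the densities $(\alpha/d,\beta/d)$ as the dimension grows.*

The constants in Proposition 3 are not small enough to give a useful guarantee at $d=512$. Exactness also has a cost. In the correctable case $h$ is concave on $[0,1]$, so the correction lowers the limiting score of a similar pair from $h(\rho)$ to $\rho$.

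### 5.2. Comparison with Recalibration

One could instead apply $\psi$, or another function, to the decrypted score. For unequal weights this converges much more slowly, because the score saturates.

**Proposition 4.** *Fix $p>q$, and let $s$ be the score of $T_{\lceil pd\rceil}$ and $T_{\lceil qd\rceil}$ applied directly to the templates. For any functions $\chi_d:[-1,1]\to\mathbb R$ there are angles $\theta_d\in(0,\pi)$ such that a random pair at angle $\theta_d$ satisfies*
$$|\chi_d(s)-\cos\theta_d|\ge\frac{(b-a)^2}{128\ln d}$$
*with probability $1-o(1)$.*

The proof is in Appendix D.

### 5.3. Arbitrary Ternary Schemes

We now remove all restrictions on the maps.

**Proposition 5.**

1. *Every exact sequence of ternary schemes, of any lengths, has $\liminf\alpha/\beta>3/2$.*
2. *Suppose $2.18\beta\le\alpha\le n$ and $\beta\le q_*n$. In every dimension there is a scheme with $\|s(\mathbf x,\mathbf y)-\langle\mathbf x,\mathbf y\rangle\|_{L^2}\le C/\sqrt\beta$ for all $\mathbf x,\mathbf y$, where $C$ is an absolute constant.*

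The proof is in Appendix C.

The case $a=0$, $b=1$ also improves a consequence of [9]. Let $(\xi_{\mathbf x})$ be a centered Gaussian family with covariance $\psi(\langle\mathbf x,\mathbf y\rangle)$. It exists because the $\psi_k$ are nonnegative. One party outputs $\operatorname{sign}\xi_{\mathbf x}$. The other outputs $\operatorname{sign}\xi_{\mathbf y}$ if $|\xi_{\mathbf y}|>1$, and otherwise abstains.

The second party answers with probability $q_*$, whatever the inputs. Given an answer, both outputs are unbiased, and their correlation is exactly $h(\psi(\langle\mathbf x,\mathbf y\rangle))=\langle\mathbf x,\mathbf y\rangle$.

Traceless $\pm1$ observables on a maximally entangled state have unbiased outcomes, and their correlations are inner products of unit vectors. We therefore obtain a local model for these measurements in every dimension, with one perfect detector and one of efficiency $0.3173\ldots$. Guessing the message in [9] gives efficiency $1/4$, or about $0.275$ with the mixed protocol. For qubits, efficiency $1/2$ is known [14].

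## 6. Conclusion and Further Directions

A sufficiently sparse query allows the limiting distortion of the IDFace quantizers to be removed. For enrollment density at least $0.69$, the boundary lies exactly at one standard deviation.

We have not found the whole correctable region. At $p=2/3$, our conditions leave roughly $0.282<q\le q_*$ undecided. The optimal ratio for arbitrary schemes remains between $1.5$ and $2.18$. A correcting map with good constants at $d=512$ would also be of interest.

# Supplementary Material

## A. Proof of Proposition 2

The inverse curve solves $\psi'=1/h'(\psi)$ with $\psi(0)=0$. We analyze this equation through three lemmas.

- *Lemma 1* writes $1/h'$ as an exponential divided by a polynomial.
- *Lemma 2* shows that the exponent has nonnegative coefficients.
- *Lemma 3* transfers positivity to $\psi$, even when the polynomial creates poles in the unit disc.

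Put $A=(a^2+b^2)/2$ and $c=ab$. In this appendix $k$ ranges over the positive odd integers, so $\sum_kk^{-2}=\pi^2/8$. Let $\sigma_k=c/(\pi k)$, and let $\mathcal K$ be the finite set $\{k:\sigma_k>1\}$.

**Lemma 1.** *For $\rho$ near $0$,*
$$\frac1{h'(\rho)}=\frac{\exp\big(\sum_{j\ge1}L_j\rho^{2j}\big)}{\Lambda\prod_{k\in\mathcal K}(1+\mu_k\rho^2)},\qquad L_j=A-\frac1{2j}-\frac4j\sum_ke_{jk}.$$
*Here $1<\mu_k<4\sigma_k^2$ and $0\le e_{jk}\le\min\{1,j^2\sigma_k^2\}$. For $k\notin\mathcal K$ we have $e_{jk}=\sin^2(j\arcsin\sigma_k)$. Moreover,*
$$\ell:=L_1-\sum_{k\in\mathcal K}\mu_k=\tfrac12(1-a^2)(b^2-1).$$

*Proof.* Let $z=\rho^2$. Substituting $\cosh t=\prod_k(1+4t^2/(\pi k)^2)$ into (1) gives
$$\frac1{h'(\rho)}=\frac1\Lambda\exp\Big(\sum_{j\ge1}\Big(A-\frac1{2j}\Big)z^j\Big)\prod_kP_k(z)^{-1},\qquad P_k(z)=1+\frac{4\sigma_k^2z}{(1-z)^2}.$$

Suppose $\sigma_k\le1$, and write $\sigma_k=\sin\omega$. Then
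$$P_k=\frac{(1-ze^{2i\omega})(1-ze^{-2i\omega})}{(1-z)^2},\qquad\log P_k=\sum_{j\ge1}\frac{4\sin^2(j\omega)}jz^j .$$
The bound on $e_{jk}$ follows from $|\sin j\omega|\le j\sin\omega$.

Suppose $\sigma_k>1$, and define $\mu_k>1$ by $\mu_k+1/\mu_k=4\sigma_k^2-2$. Then
$$P_k=\frac{(1+\mu_kz)(1+z/\mu_k)}{(1-z)^2}=(1+\mu_kz)\exp\Big(\sum_{j\ge1}\frac{2-(-1/\mu_k)^j}jz^j\Big).$$
So $e_{jk}=(2-(-1/\mu_k)^j)/4$, which lies in $[0,1]$.

Since $\sum_ke_{jk}\le j^2c^2/8$, the double series converges absolutely for $|z|<1$ and may be rearranged. Finally, $\ell$ is the coefficient of $z$ in $\log(1/h')$. It equals $A-\frac12-4\sum_k\sigma_k^2=A-\frac12-\frac{c^2}2$, as claimed. ∎

**Lemma 2.** *If $a\le\frac12$ and $b\ge\max\{1,\frac52a\}$, then $L_j\ge0$ for all $j\ge1$. Also, $\ell\ge0$ and $\ell\ge2\mu_k$ for every $k\in\mathcal K$.*

*Proof.* If $ja^2\le1$, the bound $\sum_ke_{jk}\le j^2c^2/8$ gives
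$$L_j\ge\frac{a^2+b^2}2-\frac1{2j}-\frac{ja^2b^2}2=\frac{(1-ja^2)(jb^2-1)}{2j}\ge0 .$$

Now suppose $ja^2>1$. Then $j\ge5$. Put $r=jc/\pi$, so that
$$r>\frac b{\pi a}\ge\frac5{2\pi}>\frac\pi4,\qquad e_{jk}\le\min\{1,r^2/k^2\}.$$
Since $b/a\ge5/2$, we have $A=\frac c2(\frac ba+\frac ab)\ge1.45c$, and hence $jA\ge4.555r$. It suffices to prove
$$4\sum_ke_{jk}+\tfrac12\le4.555\,r.\tag{2}$$
In the first two cases we use
$$4\sum_{k\ge3}e_{jk}\le4(\pi^2/8-1)r^2\le0.935r^2 .$$

*Case 1: $\pi/4<r\le1.4$.* Here $\sigma_1=r/j\le0.28$. The ratio $\arcsin(\sigma)/\sigma$ is increasing and is below $1.014$ at $\sigma=0.28$. Thus $t=j\arcsin\sigma_1$ lies in $[r,1.014r]\subset[\pi/4,3\pi/4]$.

On the latter interval $\sin^2$ is concave. Its tangent at $\arccos\frac13=1.23095\ldots$ gives
$$4e_{j1}=4\sin^2t\le\frac{32}9+\frac{16\sqrt2}9\Big(t-\arccos\frac13\Big)\le0.461+2.515t\le0.461+2.551r .$$
So (2) follows from $0.935r^2-2.004r+0.961\le0$. This convex quadratic is below $-0.03$ at $r=0.78$ and equals $-0.012$ at $r=1.4$.

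*Case 2: $1.4\le r\le3$.* Using $e_{j1}\le1$, we need $0.935r^2-4.555r+4.5\le0$. The values at the two endpoints are $-0.0444$ and $-0.75$.

*Case 3: $r\ge3$.* Choose the integer $m\ge2$ with $2m-1\le r<2m+1$. Telescoping over odd $k$ gives
$$\sum_{k\ge2m+1}\frac1{k^2}\le\sum_{k\ge2m+1}\frac1{k^2-1}=\frac1{4m}.$$
Therefore
$$\sum_ke_{jk}\le m+\frac{r^2}{4m}=r+\frac{(r-2m)^2}{4m}\le r+\frac18 .$$
The left side of (2) is at most $4r+1\le4.555r$. This proves $L_j\ge0$ in all cases.

The inequality $\ell\ge0$ follows from $a\le1\le b$. If $\mathcal K$ is nonempty, then $ab>\pi$, so $b>2\pi$. In that case
$$\ell\ge\frac38(b^2-1)\ge\frac{b^2}3>\frac{2b^2}{\pi^2}\ge8\sigma_k^2>2\mu_k.\qquad∎$$

**Lemma 3.** *Let $L(z)=\sum_{j\ge1}L_jz^j$ converge near $0$ and have nonnegative coefficients. Let $\mu_1,\dots,\mu_m>0$, where $m\ge0$, and assume $L_1-\sum_i\mu_i\ge2\mu_l$ for every $l$. For any $C>0$, the solution of*
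$$\psi'=\frac{C\,e^{L(\psi^2)}}{\prod_i(1+\mu_i\psi^2)},\qquad\psi(0)=0,$$
*has nonnegative Taylor coefficients.*

*Proof.* Define
$$V=\psi',\qquad R_i=\frac{\mu_i\psi^2}{1+\mu_i\psi^2},\qquad W_i=\frac V{(1+\mu_i\psi^2)^2},\qquad N(z)=L'(z)-\sum_i\mu_i .$$
The derivative of $\log(1+\mu_i\psi^2)$ is $2\psi V\mu_i(1-R_i)$. Differentiating the definitions gives the closed system
$$\begin{aligned}
\psi'&=V,\qquad R_l'=2\mu_l\psi W_l,\\
V'&=2\psi V^2\Big(N(\psi^2)+\sum_i\mu_iR_i\Big),\\
W_l'&=2\psi VW_l\Big(N(\psi^2)-2\mu_l+\sum_i\mu_iR_i+2\mu_lR_l\Big).
\end{aligned}$$
By assumption, $N$ and each $N-2\mu_l$ have nonnegative coefficients. The initial values are $\psi=R_l=0$ and $V=W_l=C$.

If all unknowns have nonnegative coefficients through degree $j$, then so do all the right-hand sides. The equations then give nonnegative coefficients in degree $j+1$. Induction finishes the proof. ∎

**Proof of Proposition 2.** Under the hypotheses of part 1, Lemmas 1 and 2 verify the assumptions of Lemma 3. So all Taylor coefficients of $\psi$ are nonnegative, and Proposition 1 gives correctability.

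For part 2, Lemma 1 gives $\psi'=\Lambda^{-1}(1+\ell\psi^2+O(\psi^4))$. Hence
$$\psi_3=\frac{(1-a^2)(b^2-1)}{6\Lambda^3}.$$
Correctability forces $\psi_3\ge0$ by Proposition 1. Since $a\le b$, this means $a\le1\le b$.

Finally, $Q(0.4)=0.6891\ldots$, so $p\ge0.69$ implies $a<0.4$. Both conditions then reduce to $b\ge1$, that is, $q\le q_*$. ∎

## B. Proof of Proposition 3

We first record the consequences of nonnegative coefficients.

**Fact 1 (Pringsheim [15, Theorem IV.6]).** *A power series with nonnegative coefficients and finite positive radius of convergence $R$ is singular at $R$.*

Since $\psi$ is real-analytic on $(-1,1)$, Fact 1 shows that its series has radius at least $1$. Letting $t\uparrow1$ gives $\sum_k\psi_k=1$. Also $\psi'\ge\psi_1=1/\Lambda$ on $(-1,1)$. Thus $h$ is $\Lambda$-Lipschitz, and $\Lambda\ge1$.

**Lemma 4.** *Let $0<q\le p\le1$ be arbitrary, with $\alpha=\lceil pn\rceil$ and $\beta=\lceil qn\rceil$. For unit vectors $\mathbf u,\mathbf u'$ and a standard Gaussian matrix $G$ with $n$ rows,*
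$$\Big\|\frac{\langle T_\alpha(G\mathbf u),T_\beta(G\mathbf u')\rangle}\beta-h(\langle\mathbf u,\mathbf u'\rangle)\Big\|_{L^2}\le\frac6{q\sqrt n}.$$

*Proof.* Put $\mathbf X=G\mathbf u$, $\mathbf Y=G\mathbf u'$ and $\rho=\langle\mathbf u,\mathbf u'\rangle$. Let $N_a$ count the coordinates with $|X_i|>a$, and let $N_b$ count those with $|Y_i|>b$.

The vectors $T_\alpha(\mathbf X)$ and $\tau_a(\mathbf X)$ have nested supports and agree on the smaller one. Their $\ell_1$ distance is therefore $|N_a-\alpha|$, and the same holds for $\mathbf Y$. With $S=\sum_i\tau_a(X_i)\tau_b(Y_i)$, we obtain
$$|\langle T_\alpha(\mathbf X),T_\beta(\mathbf Y)\rangle-\beta h(\rho)|\le|N_a-\alpha|+|N_b-\beta|+|S-\beta h(\rho)|.$$
Each of $N_a$, $N_b$ and $S$ is a sum of $n$ independent variables bounded by $1$. Their means are $pn$, $qn$ and $qnh(\rho)$. So each term on the right has $L^2$ norm at most $\sqrt n+1\le2\sqrt n$. Divide by $\beta\ge qn$. ∎

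**Lemma 5.** *In Algorithm 1, let $m_k=\langle\mathbf v_k(\mathbf x),\mathbf v_k(\mathbf y)\rangle$ and $\rho=\langle\mathbf x,\mathbf y\rangle$. For $k\le K$, we have $\mathbb Em_k=\rho^k$ and $\operatorname{Var}m_k\le25K/D$.*

*Proof.* Write $\nu_k(\mathbf x)=\|\mathbf v_k(\mathbf x)\|^2$. Given the first $k$ levels, $m_{k+1}$ is an average of $D$ independent variables with mean $\rho m_k$. By the Gaussian fourth-moment formula, their second moment is
$$\big(\nu_k(\mathbf x)\nu_k(\mathbf y)+2m_k^2\big)(1+2\rho^2)\le9\nu_k(\mathbf x)\nu_k(\mathbf y).$$
Taking $\mathbf x=\mathbf y$ gives $\mathbb E\nu_k^2=(1+8/D)^{k-1}\le e$. The law of total variance and Cauchy–Schwarz now give
$$\operatorname{Var}m_{k+1}\le\operatorname{Var}m_k+9e/D .$$
The claim follows from $m_1=\rho$ and $9e<25$. ∎

**Proof of Proposition 3.** Let $\hat\psi(\rho)=\sum_{k\le K}w_k\rho^k$. By Lemma 5 and the triangle inequality, each of
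$$\langle\mathbf u(\mathbf x),\mathbf u(\mathbf y)\rangle-\hat\psi(\rho),\qquad\|\mathbf u(\mathbf x)\|^2-1,\qquad\|\mathbf u(\mathbf y)\|^2-1$$
has $L^2$ norm at most $5\sqrt{K/D}$.

Normalizing the two vectors changes their inner product by at most $|1-\|\mathbf u(\mathbf x)\|\|\mathbf u(\mathbf y)\||$. This is at most the sum of the absolute values of the last two quantities. Therefore
$$\|\langle\Psi(\mathbf x),\Psi(\mathbf y)\rangle-\hat\psi(\rho)\|_{L^2}\le15\sqrt{K/D}.\tag{3}$$

For $0\le\rho\le1$ we have $\psi(\rho)\le\hat\psi(\rho)\le\min\{1,\psi(\rho)+\rho^K\}$. Hence
$$0\le h(\hat\psi(\rho))-\rho\le\min\{1-\rho,\Lambda\rho^K\}\le\Lambda\frac{\ln K}K.\tag{4}$$
For the last step, either $1-\rho\le(\ln K)/K$ or $\rho^K\le1/K$. Negative $\rho$ follows by oddness.

Apply Lemma 4 conditionally on $\Psi$. Combining it with (3), the Lipschitz bound on $h$, and (4) proves the proposition. ∎

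## C. Proofs of Propositions 1 and 5

Both impossibility statements use Hermite expansions.

**Fact 2 ([16, Chapter 11]).** *Let $U,U'$ be square-integrable vector-valued functions on Gaussian space, with degree-$m$ Hermite components $U_m,U_m'$. For $\rho$-correlated standard Gaussian vectors $\mathbf X,\mathbf Y$,*
$$\mathbb E\langle U(\mathbf X),U'(\mathbf Y)\rangle=\sum_{m\ge0}\rho^m\langle U_m,U_m'\rangle_{L^2}.$$

We extend maps on the sphere to $\mathbb R^d\setminus\{0\}$ by normalizing the argument.

**Lemma 6.** *Let $U,U':\mathbb S^{d-1}\to\mathbb R^{M(d)}$ be random maps with $\sup\|U\|\cdot\sup\|U'\|\le B$, for a constant $B$. Suppose that, for random pairs at angle $\theta$,*
$$\mathbb E\langle U(\mathbf x),U'(\mathbf y)\rangle\to\kappa(\cos\theta)$$
*uniformly in $\theta\in(0,\pi)$ as $d\to\infty$, where $\kappa$ is continuous on $[-1,1]$. Then $\kappa(\rho)=\sum_m\kappa_m\rho^m$ on $(-1,1)$, with $\sum_m|\kappa_m|\le B$. Moreover, $\gamma_m:=\mathbb E\langle U_m,U_m'\rangle_{L^2}\to\kappa_m$ for each $m$.*

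*Proof.* Fix $|\rho|<1$ and take $\rho$-correlated Gaussian vectors in $\mathbb R^d$. Given their angle, their directions form a uniform pair at that angle. The cosine of the angle tends to $\rho$ in probability. By Fact 2, $\sum_m\gamma_m\rho^m\to\kappa(\rho)$.

Cauchy–Schwarz gives $\sum_m|\gamma_m|\le B$. Every subsequence therefore has a further subsequence along which all $\gamma_m$ converge. The limits have absolute sum at most $B$. By dominated convergence, their power series equals $\kappa$. Uniqueness of Taylor coefficients shows that the limits do not depend on the subsequence. ∎

**Proof of Proposition 1.** If all $\psi_k$ are nonnegative, Proposition 3 gives correctability with $\Psi=\Psi'$.

Conversely, suppose $\Psi,\Psi'$ give an exact sequence. By Lemma 4,
$$\mathbb E\big|h(\langle\Psi(\mathbf x),\Psi'(\mathbf y)\rangle)-\cos\theta\big|\to0$$
uniformly in $\theta$. Since $\psi$ is bounded and uniformly continuous, $\mathbb E\langle\Psi(\mathbf x),\Psi'(\mathbf y)\rangle\to\psi(\cos\theta)$ uniformly.

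Lemma 6 with $B=1$ shows that $\psi$ equals its Taylor series on $(-1,1)$ and that $\sum_m|\psi_m|\le1$. Letting $\rho\uparrow1$ gives $\sum_m\psi_m=1$. So every $\psi_m$ is nonnegative. ∎

**Proof of Proposition 5, part 1.** Let $F$ be a $\{0,\pm1\}$-valued function on Gaussian space, with $\mathbb EF^2=Q(t)$. Its degree-one component has norm $\mathbb E[F(\mathbf X)\langle\mathbf e,\mathbf X\rangle]$ for some unit vector $\mathbf e$. This is at most $\mathbb E[|Z|\mathbf 1[|Z|>t]]=2\phi(t)$. Hence
$$\|F_1\|_{L^2}^2\le\lambda\,\mathbb EF^2,\qquad\lambda=\sup_{t\ge0}\frac{4\phi(t)^2}{Q(t)}.$$

The constant $\lambda$ is the efficiency of the best three-level Gaussian quantizer [17]. We bound it directly. Let $H=2\phi/Q$. The logarithmic derivative of $\phi^2/Q$ is $H(t)-2t$. It is strictly decreasing, because $H'(t)=1-\operatorname{Var}(Z\mid Z>t)<1$.

Since $H(0)>0$ and $H(0.62)<1.231<1.24$, the maximum occurs at some $t_0<0.62$ with $H(t_0)=2t_0$. The function $t\phi(t)$ increases on $[0,1]$, so
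$$\lambda=4t_0\phi(t_0)\le2.48\,\phi(0.62)<0.8164<\sqrt{2/3}.$$

Suppose an exact sequence has a subsequence with $\alpha/\beta\to r\le3/2$. Apply Lemma 6 along it to $f/\sqrt\beta$ and $g/\sqrt\beta$, with $\kappa(\rho)=\rho$. This gives $\gamma_1\to1$.

On the other hand, summing the bound on $F_1$ over coordinates gives $\|f_1\|_{L^2}^2\le\lambda\alpha$ and $\|g_1\|_{L^2}^2\le\lambda\beta$. So $\gamma_1\le\lambda\sqrt{\alpha/\beta}\to\lambda\sqrt r<1$, a contradiction. ∎

**Proof of Proposition 5, part 2.** Put
$$n'=\lfloor\beta/q_*\rfloor\le n,\qquad\alpha'=\min\{\alpha,n'\},\qquad p=\alpha'/n'.$$
Then $\lceil q_*n'\rceil=\beta$ and $p\ge\min\{1,2.18q_*\}>0.69$. By Proposition 2, Proposition 3 applies to $(p,q_*)$ with length $n'$. It produces weights $(\alpha',\beta)$.

Here $\Lambda\le4\phi(0)\phi(1)/q_*$. Taking $K$ and $D$ large enough gives error at most $C/\sqrt\beta$.

Append $n-n'$ coordinates. Set them to zero in the query. In the enrolled template, set $\alpha-\alpha'\le n-n'$ of them to $1$ and the rest to zero. The weights are now $(\alpha,\beta)$, and the score is unchanged. ∎

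## D. Proof of Proposition 4

Let $\Delta=b-a$ and $\eta=\Delta^2/(32\ln d)$, with $d$ large. Take a random pair with inner product in $[1-\eta,1)$, and put $\mathbf X=\sqrt d\,\mathbf x$ and $\mathbf Y=\sqrt d\,\mathbf y$.

The vector $\mathbf x-\mathbf y$ has a uniform direction and squared length at most $2\eta$. A uniform unit vector satisfies $\Pr[|u_1|>t]\le2e^{-dt^2/2}$ [18, Lemma 2.2]. Therefore
$$\Pr\Big[\max_i|X_i-Y_i|>\frac\Delta2\Big]\le2d\exp\Big(-\frac{\Delta^2}{16\eta}\Big)=\frac2d .$$

Each of $\mathbf x$ and $\mathbf y$ is distributed as a normalized Gaussian vector. By the law of large numbers, with probability $1-o(1)$ the $\beta$-th largest $|Y_i|$ exceeds $b-\Delta/4$, and the $\alpha$-th largest $|X_i|$ is below $a+\Delta/4$.

On these events, every index kept by $T_\beta(\mathbf y)$ has $|Y_i|>a+3\Delta/4$. At that index, $X_i$ has the same sign as $Y_i$ and $|X_i|>a+\Delta/4$. So $T_\alpha(\mathbf x)$ also keeps the index, with the same sign. It follows that $s=1$.

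Thus $s=1$ with probability $1-o(1)$ both when $\cos\theta=1-\eta$ and when $\cos\theta=1-\eta/2$. The number $\chi_d(1)$ differs from one of these two values by at least $\eta/4=\Delta^2/(128\ln d)$. ∎
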